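# ON THE CONVERGENCE OF ADAGRAD-NORM WITH DATA-DEPENDENT HYPERPARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known non-convex convergence rates of AdaGrad-Norm hold for every learning rate and do not depend on the dimension. However, they fix the learning rate before the data are drawn, whereas a search with a fixed random seed chooses it afterwards. We determine, up to logarithms, the best guarantee that holds for all hyperparameters simultaneously. For smooth sample losses on $\mathbb R^d$, the rate $1/\sqrt T$ becomes $d/\sqrt T$ under bounded noise and $d^{3/2}/\sqrt T$ under affine variance. Both rates are attained by varying the learning rate alone, so in the worst case this one scalar costs as much as the whole initial point. For $K$ candidates and bounded noise, the sharp factor is $\min\{d,\sqrt{\ln K}\}$. Finally, under bounded noise, adding a constant to the accumulator at each step restores a dimension-free rate for all learning rates at once.

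## 1 INTRODUCTION

AdaGrad-Norm (Duchi et al., 2011; Ward et al., 2020) minimizes a loss $g$ by the iteration

$$S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\nabla g(\theta_n,\xi_n).\tag{1}$$

The manuscript *On the Convergence of AdaGrad-Norm for Non-Convex Optimization* (Anonymous) studies (1) without bounded stochastic gradients. For arbitrary $\theta_1$ and $S_0$, it states a bound on the expected supremum of the squared gradient along the trajectory, and almost sure and expected rates for its average. Jin et al. (2024) obtain the expected rate $O(\ln T/\sqrt T)$ under affine variance.

In these statements the hyperparameters stand outside the expectation, and the null set may depend on them. Suppose that a user runs (1) repeatedly on one data stream and keeps one of the runs. Its hyperparameters now depend on the data, and the theorems no longer apply. We therefore ask: **what happens to the guarantees when the supremum over hyperparameters is moved inside the expectation?** A bound on this supremum covers every possible selection rule.

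**Technical Challenges.**

(1) The selected iterate $\theta_n$ depends on $\xi_n$ and on later samples, so the noise terms are not martingale differences.

(2) While $S_n$ is small, nearby runs can separate by a constant factor per step. A net that approximates all runs may need $e^{cT}$ points. A variance assumption cannot support such a union bound.

(3) A selected run can avoid all the large samples. Its accumulator then underestimates both the noise and the true gradients.

**Contribution.**

(1) We bound the loss and the average squared gradient simultaneously over the initial point, the learning rate and the initial accumulator. In particular, one null set serves all hyperparameters.

(2) We prove matching lower bounds in which only $\alpha_0$ varies. Bounded noise and finite variance give the same expected rate for fixed hyperparameters, up to logarithms, but differ by $\sqrt d$ after selection.

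(3) Under bounded noise, we remove the dimension dependence caused by selecting $\alpha_0$ and $S_0$ with a one-term change to (1).

### 1.1 RELATED WORKS

Faw et al. (2022) and Wang et al. (2023) prove bounds under affine variance that depend polynomially on the inverse failure probability. Attia & Koren (2023) obtain polylogarithmic dependence for light-tailed noise. These results extend to finite grids by a union bound, but not to a continuum. Uniform convergence of gradients (Mei et al., 2018) evaluates all samples at a common point, whereas (1) evaluates each at a different point. Li & Scheutzow (2011) study an analogous exchange of quantifiers for non-explosion of stochastic flows. We know of no earlier treatment for AdaGrad-Norm.

Several of our tools are borrowed. Blocks of constant total step size come from the ODE method (Benaïm, 1999). Ivgi et al. (2023) use summation by parts to handle martingales with monotone random weights. Our lower bound uses independent random components indexed by a code, following Shalev-Shwartz et al. (2010) and Feldman (2016). Amir et al. (2021) steer gradient descent toward such components. Storing a long string in one real parameter is classical symbolic dynamics; see Piantadosi (2018).

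## 2 PROBLEM SETUP AND ASSUMPTIONS

Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $g(\theta)=\mathbb E\,g(\theta,\xi)$ on $\mathbb R^d$.

**Assumption 2.1.**

(1) $g\ge0$ and $g(0)\le\Delta$.

(2) Each $\nabla g(\cdot,\xi)$ is $L$-Lipschitz and has mean $\nabla g$.

(3) $\mathbb E\|\nabla g(\theta,\xi)\|^2\le\sigma_0\|\nabla g(\theta)\|^2+\sigma_1$ for all $\theta$.

Item (2) asks for smooth samples, which is more than the fixed-hyperparameter theory needs. We call the noise *bounded* if $\|\nabla g(\theta,\xi)-\nabla g(\theta)\|\le\sigma$ always.

Fix $R\ge2$. The hyperparameter $\lambda=(\theta_1,\alpha_0,S_0)$ ranges over

$$\mathcal H=\{\|\theta_1\|\le R,\ \ \alpha_0,S_0\in[1/R,R]\}.$$

All runs use the same samples. We study

$$A_T(\lambda)=\frac1T\sum_{n=1}^T\|\nabla g(\theta_n)\|^2,\qquad \bar g_T(\lambda)=\max_{n\le T}g(\theta_n).$$

Both are continuous in $\lambda$, so their suprema are measurable.

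Constants $c,C>0$ may depend on $L,\Delta,\sigma_0,\sigma_1,\sigma,R$, but never on $d$ or $T$. We write $a\lesssim b$ if $a\le C(\ln T)^jb$ for an absolute exponent $j$. Throughout, $T\ge3$.

## 3 THEORETICAL RESULTS

**Theorem 3.1.** *Under Assumption 2.1, for $d\le T$,*

$$\mathbb E\sup_{\mathcal H}\bar g_T\lesssim d,\qquad \mathbb E\sup_{\mathcal H}A_T\lesssim\frac{d^{3/2}}{\sqrt T}.$$

*Moreover, for each fixed problem there is one event of probability one on which $A_T=O((\ln T)^j/\sqrt T)$ for all $\theta_1\in\mathbb R^d$ and $\alpha_0,S_0>0$. Here $j$ is absolute.*

The proof also limits how much gradient a selected run can hide from its accumulator.

**Property 3.1.** *In the same setting, with probability $1-O(T^{-6})$, every $\lambda\in\mathcal H$ and $N\le T$ satisfy*

$$\sum_{n\le N}\|\nabla g(\theta_n)\|^2\lesssim S_N+d^2.$$

Appendix E shows that the term $d^2$ is necessary. For bounded noise, we can also account for the number of candidates.

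**Theorem 3.2.** *Let Assumption 2.1 hold with bounded noise. Let $\mathcal K\subset\mathcal H$ be a deterministic set with at most $K$ elements, where $2\le K\le\infty$. If $\kappa:=\min\{d,\sqrt{\ln K}\}\le\sqrt T$, then*

$$\mathbb E\sup_{\mathcal K}\bar g_T\lesssim\kappa,\qquad \mathbb E\sup_{\mathcal K}A_T\lesssim\frac{\kappa}{\sqrt T}.$$

Both theorems are sharp up to logarithms.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. In each case below, there exist a problem on $\mathbb R^d$ satisfying Assumption 2.1 with $\sigma_0=0$ and $L,\Delta,\sigma_1\le C$, a point $\|\theta_1\|\le1$, and a finite set of learning rates in $[1/2,2]$. With $S_0=1$ and probability at least $0.9$, one of these learning rates satisfies the stated bounds.*

*(1) If $C\le\kappa\le\sqrt T$, the sample gradients are bounded by $C$, there are at most $K$ learning rates, and*

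$$\bar g_T\ge c\kappa,\qquad\min_{T/2\le n\le T}\|\nabla g(\theta_n)\|^2\ge\frac{c\kappa}{\sqrt T}.$$

*(2) If $C\ln T\le d\le T^{1/3}$, then*

$$\bar g_T\ge cd,\qquad\min_{T/2\le n\le T}\|\nabla g(\theta_n)\|^2\ge\frac{c\,d^{3/2}}{\sqrt{T\ln T}}.$$

For example, take $d\asymp\sqrt T$ and $K=\infty$. Every fixed learning rate has $\mathbb EA_T\lesssim1/\sqrt T$ by Theorem 3.2. Yet for most data streams, some learning rate keeps the gradient above a constant throughout the second half of the run.

The construction needs a long period in which the accumulator hardly grows. Excluding such periods removes the effect.

**Theorem 3.4.** *Let Assumption 2.1 hold with bounded noise, and fix $\mu>0$ and $\|\theta_1\|\le R$. Replace the accumulator update by $S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2+\mu$. Then, in every dimension,*

$$\mathbb E\sup_{\alpha_0,S_0\in[1/R,R]}A_T\lesssim\frac1{\sqrt T},$$

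*where the constant may also depend on $\mu$.*

## 4 PROOF SKETCH

### 4.1 PROOF SKETCH OF THEOREM 3.1

**Step 1:** We take a union bound over points of $\mathbb R^d$ and time intervals. This costs about $d\ln T$, however sensitive the runs are.

**Step 2:** Suppose that large sample gradients are frequent at the current point. If the run has stayed nearby, it has observed some of them. Otherwise it has moved quickly, which it can rarely do because its squared steps sum to $O(\ln T)$. This bounds the true noise by observed quantities.

**Step 3:** While $S_n$ is at most of order $d^2$, Step 2 and Cauchy–Schwarz bound the loss by about $d$. Afterwards the steps are small enough for a block descent argument.

**Step 4:** Counting large samples along the path shows that selection can inflate $S_T$ to about $dT$ at most. This produces the additional $\sqrt d$.

### 4.2 PROOF SKETCH OF THEOREM 3.3

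**Step 1:** We build a smooth function on which (1) reads one digit of $\alpha_0$ per step and uses it to choose a route.

**Step 2:** The population loss contains a staircase. Each stair has exponentially many routes, and on one of them the samples cancel its slope. The selected run climbs to height of order $d$ with $S_n\le2$.

**Step 3:** At the top, noise inflates the accumulator. The run spends its remaining time descending with small steps and a large gradient.

### 4.3 PROOF SKETCH OF THEOREMS 3.2 AND 3.4

Both proofs combine an exponential supermartingale with summation by parts. For Theorem 3.4, the modified accumulator limits sensitivity at time $t$ to roughly $e^{\sqrt t}$. The resulting union-bound cost $\sqrt t$ is offset by the step size $1/\sqrt t$.

## 5 CONCLUSION

We have determined, up to logarithms, the cost of making the guarantees of AdaGrad-Norm simultaneous in its hyperparameters. The lower bounds use a worst-case selection rule. They do not show that a particular rule, such as minimizing the training loss, incurs the same cost. That question remains open.

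## REFERENCES

I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. On the convergence of AdaGrad-Norm for non-convex optimization. Manuscript.

A. Attia, T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

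M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

R. Jin, X. Wang, B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

X.-M. Li, M. Scheutzow. Lack of strong completeness for stochastic flows. *Annals of Probability*, 2011.

S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

S. Piantadosi. One parameter is always enough. *AIP Advances*, 2018.

S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

B. Wang, H. Zhang, Z. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.

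## A USEFUL LEMMAS

Write $G_n(\theta)=\nabla g(\theta,\xi_n)$ and $\zeta_n(\theta)=G_n(\theta)-\nabla g(\theta)$. Along a run, put

$$G_n=G_n(\theta_n),\quad\gamma_n=\|\nabla g(\theta_n)\|,\quad\eta_n=\frac{\alpha_0}{\sqrt{S_n}},\quad\delta_n=\theta_{n+1}-\theta_n,\quad\Gamma=\sum_{n\le T}\gamma_n^2.$$

Smoothness and non-negativity give $\|\nabla g\|^2\le2Lg$ and

$$g(\theta+\delta)\le g(\theta)+\langle\nabla g(\theta),\delta\rangle+\tfrac L2\|\delta\|^2\le2g(\theta)+L\|\delta\|^2.\tag{2}$$

Since $\|\delta_n\|\le\alpha_0$, we have $\|\theta_n\|\le RT$ for $n\le T$, and $A_T,\bar g_T\le CT^2$. In the upper bounds we may therefore take $T$ large and discard events of probability $O(T^{-5})$.

Let $Z=\sum_{n\le T}\|G_n(0)\|^2$, so that $\mathbb EZ\le CT$. The event $Z\le T^7$ has probability $1-O(T^{-6})$. On it, every run satisfies

$$S_T\le CT^7,\qquad\sum_{n\le T}\|\delta_n\|^2\le\alpha_0^2\ln(S_T/S_0)\lesssim1.\tag{3}$$

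Fix a $1/T$-net $\mathcal N$ of the ball of radius $RT$, with $\ln|\mathcal N|\lesssim d$. Let $\bar\theta_n$ be a net point nearest to $\theta_n$. A *level* is a power of two in $[1/T,T^8]$. Define

$$p(\theta,M)=\mathbb P(\|G_1(\theta)\|>M),\qquad\Phi(\theta,M)=\mathbb E\min\{\|G_1(\theta)\|^2,M\|G_1(\theta)\|\}.$$

**Lemma A.1.** *There is $1\le D\lesssim d$ such that, with probability at least $1-T^{-6}$, the following hold for every $\theta\in\mathcal N$, level $M$ and interval $J\subset[1,T]$:*

$$\tfrac12|J|p(\theta,M)-D\le\#\{n\in J:\|G_n(\theta)\|>M\}\le2|J|p(\theta,M)+D,\tag{4}$$

$$\Big\|\sum_J\zeta_n(\theta)\Big\|\le DM+\frac2M\Big(|J|\Phi(\theta,M)+\sum_J\|G_n(\theta)\|^2\Big).\tag{5}$$

Let $\mathcal E$ be the intersection of this event with $\{Z\le T^7\}$. For a run, define

$$v_n^2=\frac1T+\sum_{k\le n}\frac{\|G_k\|^2}{n-k+1},\qquad u_n^2=\frac1T+\sum_{k\le n}\frac{\|\delta_k\|^2}{n-k+1},\qquad b_n=d\,u_n+(1+\gamma_n)\sqrt{\frac dn}.$$

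Exchanging sums and using (3) and the monotonicity of $\eta_n$, we obtain

$$\sum_{n\le N}v_n^2\lesssim S_N\quad(N\le T),\qquad\sum_{n\le T}\eta_n^2v_n^2\lesssim1,\qquad\sum_{n\le T}u_n^2\lesssim1.\tag{6}$$

**Lemma A.2.** *On $\mathcal E$, every run, $n\le T$ and $M>0$ satisfy*

$$\Phi(\bar\theta_n,M)\lesssim v_n^2+Mb_n,\qquad\gamma_n\lesssim v_n+b_n.$$

The last lemma is deterministic. Write $[q]=\{1,\dots,q\}$.

**Lemma A.3.** *For each integer $q\ge2$ there are constants $0<c_q\le1\le C_q$ with the following property. Let $X_0=\{0\},X_1,\dots,X_N$ be finite $1$-separated subsets of a Euclidean space. Let $\pi_n:X_n\times[q]\to X_{n+1}$ satisfy $\|\pi_n(x,b)-x\|\le2$, and put $r=c_q/\sqrt N$. Then there are a function $F(t,x,y)$, with $t,y$ scalar, and a point $\|\theta_1\|\le1$ such that:*

*(1) $F$, $\nabla F$ and $\nabla^2F$ are bounded by $C_q$, and $F=0$ for $t\ge r(N-\frac12)$.*

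*(2) For every path $x_0=0$, $x_{n+1}=\pi_n(x_n,b_n)$, there is $\alpha_0\in[1/2,2]$ for which noiseless AdaGrad-Norm on $F$, with $S_0=1$, has $S_{N+1}\le2$. Moreover, the $(t,x)$-part of $\theta_{n+2}$ lies within $r/10$ of $r(n,x_n)$ for $0\le n\le N$.*

## B PROOFS OF THE LEMMAS

### B.1 PROOF OF LEMMA A.1

Inequality (4) follows from Chernoff's bounds and a union bound.

For (5), let $Y_n=G_n(\theta)\mathbf 1\{\|G_n(\theta)\|\le M\}$, so that $\mathbb E\|Y_n\|^2\le\Phi$. Apply Bernstein's inequality in each direction of a $1/2$-net of the unit sphere, which needs at most $5^d$ points. A union bound gives, for some $w\lesssim d$ and all $\theta,M,J$,

$$\Big\|\sum_J(Y_n-\mathbb EY_n)\Big\|\le C\big(\sqrt{w|J|\Phi}+wM\big)\le\frac{|J|\Phi}M+CwM.$$

The discarded terms have total norm at most $\sum_J\|G_n(\theta)\|^2/M$. Their total mean has norm at most $|J|\Phi/M$. ∎

### B.2 PROOF OF LEMMA A.2

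Fix a level $M$ and put $p=p(\bar\theta_n,M)$. We first show that

$$p\lesssim v_n^2/M^2+b_n/M.\tag{7}$$

Chebyshev's inequality gives $\sqrt p\le C(1+\gamma_n)/M$. If $p\le4D/n$, then $p\le\sqrt{4D/n}\sqrt p\lesssim b_n/M$.

Otherwise put $w=\lceil4D/p\rceil$, so that $w\le n$ and $w\le5D/p$. Let $J=\{n-w+1,\dots,n\}$. By Cauchy–Schwarz, every $\theta_k$ with $k\in J$ lies within $2wu_n$ of $\bar\theta_n$. There are two cases.

- If $2Lwu_n\ge M/2$, then $p\le5D/w\le20DLu_n/M$.
- If $2Lwu_n<M/2$, then (4) and sample smoothness give at least $wp/4$ indices $k\in J$ with $\|G_k\|\ge M/2$. Hence $wv_n^2\ge wpM^2/16$.

This proves (7). By monotonicity, it extends to all $M\in[2/T,T^8]$. Now use

$$\Phi(\bar\theta_n,M)\le2\int_0^\infty\min(y,M)\,p(\bar\theta_n,y)\,dy.$$

By (7), the range $[2/T,T^8]$ contributes $\lesssim v_n^2+Mb_n$. The range below it contributes at most $4/T^2$. The range above it contributes at most $CMT^{-6}$, by Chebyshev's inequality. This proves the first claim.

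For the second, take $M=v_n$ in

$$\gamma_n\le L/T+M+\Phi(\bar\theta_n,M)/M.\qquad∎$$

### B.3 PROOF OF LEMMA A.3

We set $F(\theta)=r^2f(\theta/r)$ and work in units of $r$. The nodes $(n,x,b)$, with $0\le n<N$, $x\in X_n$ and $b\in[q]$, are $1$-separated. For each node, define

$$\Psi(t,x',y)=\big(n+1,\ \pi_n(x,b),\ 20q(y-b)\big).$$

The affine field $u\mapsto u-\Psi(u)$ has a diagonal Jacobian. It is therefore the gradient of a quadratic that vanishes at the node. Multiply this quadratic by a smooth radial cutoff equal to $1$ within distance $1/5$ of the node and to $0$ beyond distance $2/5$.

Put $\varepsilon=1/(50q)$ and $Y=4(q+1)/\varepsilon$. The starting point is $(0,0,-Y)$. Around it, place a linear function with gradient $(0,0,-Y)$, cut off in the same way. Let $f$ be the sum of all these disjointly supported functions. This gives (1).

The *box* of a node consists of the points whose $(t,x)$-part and $y$-part are each within $1/10$ of those of the node. On a box, $\|\nabla f\|\le5q$. So a gradient step with $|\eta-1|\le\varepsilon$ from a point $u$ of the box lands within $1/10$ of $\Psi(u)$.

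Choose $c_q$ so that $r^2(Y^2+25q^2N)\le\varepsilon/4$, and take $|\alpha_0-1|\le\varepsilon/2$. As long as the iterates after the first lie in boxes, we have $S_n\le1+\varepsilon/4$ and $|\eta_n-1|\le\varepsilon$.

The first step lands at $(0,0,Y(\eta_1-1))$. As $\alpha_0$ varies, its last coordinate covers $[0,q+1]$.

Suppose that, on a closed interval of learning rates, the $(t,x)$-part of $\theta_{n+2}$ is within $1/10$ of $(n,x_n)$ and its $y$-coordinate covers $[0,q+1]$. By continuity, there is a closed subinterval on which this coordinate has range exactly $[b_n-\frac1{10},b_n+\frac1{10}]$. On that subinterval, the next $(t,x)$-part is within $1/10$ of $(n+1,x_{n+1})$. The next $y$-coordinate covers $[-2q+\frac1{10},2q-\frac1{10}]$, which contains $[0,q+1]$. Induction proves (2). ∎

## C PROOF OF THEOREM 3.1 AND PROPERTY 3.1

Fix an outcome in $\mathcal E$ and any $\lambda\in\mathcal H$. Steps 1–4 are deterministic. Choose $n_0\lesssim d$ with $d/n_0$ a sufficiently small inverse power of $\ln T$. This permits two absorptions below, whose coefficients do not depend on $n_0$.

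**Step 1: large step sizes.** For $n\le n_0$, (3) gives $\|\theta_n-\theta_1\|^2\lesssim d$, so $\gamma_n^2\lesssim d$. For $n>n_0$, absorbing the term $\gamma_n\sqrt{d/n}$ in Lemma A.2 gives

$$\gamma_n\lesssim v_n+d\,u_n+\sqrt{d/n}.$$

Together with (6), these bounds prove Property 3.1.

Let $n_1$ be the first $n>n_0$ with $\eta_n\le1/(100Ld)$, or $T+1$ if there is none. Either $n_1\le n_0+1$ or $S_{n_1-1}\le Cd^2$. In both cases,

$$\sum_{n<n_1}\gamma_n^2\lesssim d^2,\qquad\max_{n\le n_1}g(\theta_n)\lesssim d.\tag{8}$$

The second bound follows from the first by (2), (3) and Cauchy–Schwarz.

**Step 2: noise in a block.** Cut $[n_1,T]$ into consecutive blocks $I$ with

$$\tau_I:=\sum_I\eta_n\in\Big[\frac1{100L},\frac1{50L}\Big].$$

The last block may be shorter. Cut each block into $O(\ln T)$ pieces on which $\eta_n$ varies by a factor of at most two.

Consider a piece $P$ with largest step size $\eta$. Then $L\eta|P|\le1/25$. Put $V^2=\sum_Pv_n^2$, which is at least $\sum_P\|G_n\|^2$. Choose $j\in P$ at which both $v_j^2$ and $b_j^2$ are at most three times their averages over $P$. For $n\in P$,

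$$\|G_n(\bar\theta_j)-G_n\|\le L\big(1/T+\eta\sqrt{|P|}\,V\big),$$

so $\sum_P\|G_n(\bar\theta_j)\|^2\le CV^2$.

Apply (5) and Lemma A.2 at a level $M\in[V/\sqrt d,2V/\sqrt d]$. Such a level exists because $1/T\le V^2\lesssim T^7$ and $d\le T$. For every interval $J\subset P$, we obtain

$$\Big\|\sum_J\zeta_n(\bar\theta_j)\Big\|\lesssim\sqrt d\,V+|P|b_j.$$

The step sizes are non-increasing. By summation by parts, every initial partial sum of $\sum_P\eta_n\zeta_n(\bar\theta_j)$ therefore has squared norm

$$\lesssim\sum_P\big(d\,\eta_n^2v_n^2+\eta_nb_n^2\big).$$

Let $j(n)$ be the index chosen in the piece containing $n$. Let $E_I$ be $1/T$ plus the largest norm of an initial partial sum of $\sum_I\eta_n\zeta_n(\bar\theta_{j(n)})$. Using (6) and $\eta_n\le C/d$, we get

$$\sum_IE_I^2\lesssim d+\frac d{n_0}\sum_{n=n_1}^T\eta_n\gamma_n^2.\tag{9}$$

**Step 3: descent.** Let a block start at index $a$. Let $\rho$ be the largest distance from $\theta_a$ reached by its steps. For $n\in I$,

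$$\|G_n-\nabla g(\theta_a)-\zeta_n(\bar\theta_{j(n)})\|\le3L\rho+2L/T.$$

Hence $\rho\le\tau_I\gamma_a+E_I+0.06\rho$, which gives $\rho\le1.1(\tau_I\gamma_a+E_I)$. The displacement over the block differs from $-\tau_I\nabla g(\theta_a)$ by at most $0.1\tau_I\gamma_a+2E_I$.

By (2) and Young's inequality, the change of $g$ over a complete block is at most

$$-\tfrac12\tau_I\gamma_a^2+CE_I^2.$$

Every block, including the last, also satisfies

$$\max_Ig(\theta_n)\le C(g(\theta_a)+E_I^2),\qquad\sum_I\eta_n\gamma_n^2\le C(\tau_I\gamma_a^2+E_I^2),\qquad\tau_I\gamma_a^2\le g(\theta_a).$$

Sum over the blocks, use (8), and absorb the last term of (9). This yields

$$\bar g_T+\sum_{n=n_1}^T\eta_n\gamma_n^2\lesssim d,\qquad\text{and so}\qquad\Gamma\lesssim d^2+d\sqrt{S_T}.\tag{10}$$

**Step 4: the accumulator.** Put $\ell=R+\sum_{n\le T}\|\delta_n\|\lesssim\sqrt T$, so that $\|\theta_n\|\le\ell$. If $\|G_n\|>2L\ell$, then $\|G_n\|\le2\|G_n(0)\|$. These indices contribute at most $4Z$ to $S_T$. Indices with $\|G_n\|\le4$ contribute at most $16T$.

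For each level $1\le M\le L\ell$, cut $[1,T]$ greedily into at most $1+L\ell/M$ intervals on which the path has diameter at most $M/L$. In each interval, choose $j$ minimizing $\gamma_j$. There, $\|G_n\|>4M$ implies $\|G_n(\bar\theta_j)\|>M$. By (4) and Chebyshev's inequality,

$$M^2\,\#\{n\le T:\|G_n\|>4M\}\le C(T+\Gamma)+DM^2(1+L\ell/M)\lesssim\Gamma+dT.$$

Summing over the levels gives $S_T\lesssim Z+\Gamma+dT$. Substituting this into (10), with $d\le T$, gives

$$\Gamma\lesssim d\sqrt Z+d^{3/2}\sqrt T.$$

These estimates hold on $\mathcal E$ for all $\lambda\in\mathcal H$. Since $\mathbb E\sqrt Z\le C\sqrt T$, both expectation bounds follow.

By Borel–Cantelli, $\mathcal E$ holds almost surely for all large $T$. By the strong law, $Z=O(T)$ almost surely. Taking a countable intersection over integer $R$ proves the last assertion. ∎

## D PROOF OF THEOREM 3.2

Bounded noise gives $S_T\le S_0+2\Gamma+2\sigma^2T$. It therefore suffices to prove that, with probability $1-O(T^{-6})$, all candidates satisfy

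$$\bar g_T\lesssim\kappa,\qquad\Gamma\lesssim\kappa^2+\kappa\sqrt{S_T}.$$

If $\kappa=d$, this is (10). Otherwise put $B=\ln(KT^8)\lesssim\kappa^2$. We may assume $\sigma>0$. For fixed $\lambda$, Hoeffding's lemma shows that

$$\exp\big(-\sigma^{-2}[\langle\nabla g(\theta_n),G_n\rangle-\gamma_n^2/2]\big)$$

has conditional mean at most one. So, with probability at least $1-T^{-6}$, all candidates and all intervals $J\subset[1,T]$ satisfy

$$\sum_J\big(\langle\nabla g(\theta_n),G_n\rangle-\gamma_n^2/2\big)\ge-\sigma^2B.\tag{11}$$

Let $n_1\ge1$ be the first index with $S_n>B$, or $T+1$ if there is none. Before $n_1$, (11) and Cauchy–Schwarz give $\sum_{n<n_1}\gamma_n^2\le CB$. As in (8), it follows that $g(\theta_n)\lesssim\sqrt B$ for $n\le n_1$.

For $n_1\le N\le T$, summation by parts in (11) gives

$$\sum_{n=n_1}^N\eta_n\big(\langle\nabla g(\theta_n),G_n\rangle-\gamma_n^2/2\big)\ge-\eta_{n_1}\sigma^2B\ge-C\sqrt B.$$

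By (2) and (3), $\bar g_T+\sum_{n=n_1}^T\eta_n\gamma_n^2\lesssim\sqrt B$. Both required bounds follow. ∎

## E PROOF OF THEOREM 3.3

Put $q=4\cdot3^{12}$. For a small absolute constant $c_0$, choose

- in case (1), $m=\lfloor c_0\kappa\rfloor$, $J=m$ and $k=1$;
- in case (2), $m=\lfloor c_0d\rfloor$, $J=\lfloor T/(24m)\rfloor$ and $k=\lfloor m/\ln T\rfloor$.

Let $N=m+5mJ$. Take $c_0$ small, and then take the constant $C$ of the theorem large. Then $m$ and $T$ are large, $k\ge1$, $m^2\le N\le T/4$ and $2qm+3\le d$. In case (1), also $q^N\le K$. We use $2qm+3$ coordinates, and the loss ignores the others.

**Step 1: routes.** A greedy choice gives a code $\mathcal C\subset[q]^m$ with Hamming distances at least $m/2$ and

$$|\mathcal C|\ge\frac{q^m}{2^mq^{m/2}}=3^{6m}.$$

Identify a word $w$ with $(e_{w_1},\dots,e_{w_m})\in\mathbb R^{qm}$, and put $\hat w=w/\sqrt m$. The vectors $\hat w$, $w\in\mathcal C$, are unit vectors at mutual distance at least $1$. Hence the segment $[0,\hat w]$ is at distance at least $1/2$ from every other normalized codeword.

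We use two registers $x,x'\in\mathbb R^{qm}$, both initially zero.

In the first $m$ steps, $x'$ writes a word $w'$, one symbol per step. Afterwards it moves by $\hat w'$ at each step. It ends at $(\sqrt m+N-m)\hat w'$.

From time $m$, the register $x$ performs $J$ cycles. Each cycle has five phases of $m$ steps:

1. write a word $w$, one symbol per step;
2. move at constant speed from $w$ to $m\hat w$;
3. stay at $m\hat w$;
4. return to $w$ at constant speed;
5. erase $w$, one symbol per step.

Each step has length at most $2$ and is determined by the time, the current position and at most one new symbol. Distinct positions at the same time are at least $1$ apart. So Lemma A.3 applies to the pair $(x,x')$. It supplies $F$, $r$, $\theta_1$ and a deterministic set of at most $q^N$ learning rates that realize all routes.

**Step 2: the loss.** Put

$$\nu=rm\le1,\qquad H=\nu^2J\asymp m,\qquad\ell=r(\sqrt m+N-m),\qquad t_0=r(N-\tfrac12).$$

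Let $s_0$ be smooth and non-decreasing, equal to $0$ below $9/4$ and to $1$ above $11/4$. With $\tau=t/\nu-1$, define

$$s(\tau)=\sum_{i=0}^{J-1}s_0(\tau-5i),\qquad h(\tau)=s(\tau)-s(\tau-1).$$

Thus $s$ is a staircase, and $0\le h\le1$.

Let $\varphi$ be a smooth radial cutoff equal to $1$ up to radius $1/10$ and to $0$ beyond radius $1/5$. Let $\psi$ increase smoothly from $0$ to $1$ on $[1,2]$, with $\psi'\le3/2$, and be constant on either side.

For $\beta\in(0,1]$ to be chosen, let $a$ be the piecewise linear function through

$$(0,0),\ (1,1),\ (2,1),\ (3,\beta),\ (3+H/\beta,\beta),\ (4+H/\beta,0),$$

and zero elsewhere. Its integral is at most $H+3$.

A sample consists of independent variables $\omega$, $(\chi_w)_{w\in\mathcal C}$ and $(\chi'_w)_{w\in\mathcal C}$. The angle $\omega$ is uniform on $[0,2\pi]$, and each $\chi_w$ is uniform on $\{-1,0,1\}$. In case (1), $\chi'_w=0$. In case (2), $\chi'_w=\pm1$ with probability $1/(2T)$ each, and $\chi'_w=0$ otherwise.

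For $\theta=(t,x,x',y,z)$, set

$$\begin{aligned}g(\theta,\xi)={}&C_q+4+F(t,x,x',y)+\nu^2s(\tau)-\int_0^{t-t_0}a\\&+\nu^2h(\tau)\sum_w\chi_w\,\varphi(x/\nu-\hat w)+\tfrac12\psi(t-t_0)\sin(z+\omega)\\&+T\sin(z/\sqrt T)\sum_w\chi'_w\,\varphi(x'/\ell-\hat w).\end{aligned}$$

The population loss $g$ is the first line. It is non-negative because $\nu^2s=H$ for $t\ge t_0$. Also $g(0)\le C$.

The cutoffs in each sum have disjoint supports, and $\ell\asymp\sqrt T$ in case (2). So every sample gradient is $C$-Lipschitz. The first two lines have gradient bounded by $C$. At a given point, the gradient of the third line is $O(\sqrt T)$ and is nonzero with probability at most $1/T$. This verifies the assumptions.

**Step 3: selection.** Route time $n$ uses the sample $\xi_{n+2}$. Call a codeword $w$ *good* for a cycle if $\chi_w=-1$ at the $m$ steps of the third phase and $\chi_w=0$ at the other $4m$ steps.

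Codewords are good independently, each with probability $3^{-5m}$. So every cycle has a good word, except with probability at most $J\exp(-3^m)$.

Put $n_1=N+2$ and $n_2=n_1+\lceil\ln^3T\rceil\le T/2$. In case (2), we also require a word $w'$ for which $\chi'_{w'}$ is nonzero exactly at iterations $n_2+1,\dots,n_2+k$ among the first $T$. Each codeword qualifies with probability at least $T^{-k}/4\ge e^{-m}/4$. One therefore exists, except with probability at most $\exp(-3^m)$. In case (1), take any $w'\in\mathcal C$.

Select the learning rate whose route writes these words. This choice does not depend on the angles $\omega$.

Along the noiseless run, only the cutoffs of the current words can be nonzero, by the separation in Step 1. In each third phase, $\varphi(x/\nu-\hat w)$ is locally $1$ and $h'=s'$. The choice $\chi_w=-1$ therefore cancels the gradient of the staircase. In the other phases, $s'=0$ and $\chi_w=0$. The remaining terms other than $F$ have zero gradient.

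By induction, the actual run equals the noiseless run on $F$ up to $\theta_{n_1}$. Thus

$$S_{n_1-1}\le2,\qquad g(\theta_{n_1})\ge H,\qquad t_{n_1}-t_0\ge0.4r.$$

This proves the lower bounds on $\bar g_T$. Since $\sum_{n<n_1}\|\delta_n\|^2\le C$, inequality (2) and Cauchy–Schwarz also give $\sum_{n<n_1}\gamma_n^2\ge cm^2$. Taking $K=\infty$ shows that the term $d^2$ in Property 3.1 is necessary.

**Step 4: descent.** From iteration $n_1$ on, only $t$ and $z$ move, and $t$ does not decrease. Up to $n_2$, the sample gradients are bounded, so $\eta_{n_1+i}\ge c/\sqrt{i+1}$.

While $t-t_0<1$, each step multiplies $t-t_0$ by $1+\eta_n$. While $1\le t-t_0\le2$, each step adds at least $\eta_n/4$. Since $r\ge c/\sqrt T$, we reach $t-t_0\ge2$ within $O(\ln^2T)$ steps, and so by iteration $n_2$.

We claim that, for an absolute constant $C_1\ge1$ independent of $\beta$,

$$\sum_{n=n_1}^T\eta_n\le W:=C_1\sqrt{T/k}.\tag{12}$$

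In case (1), each step after $n_2$ adds at least $\frac14\cos^2(z_n+\omega_n)$ to $S_n$. Given the variables $\chi$, these terms are i.i.d. with mean $1/8$. By Hoeffding's inequality, with probability $1-o(1)$ we have $S_{n_2+i}\ge i/16$ for all $i\ge\ln^3T$. This gives (12).

In case (2), $|z|\le2(\ln^3T+k+1)\le\sqrt T$ at the $k$ prescribed iterations. Each of them therefore adds at least $T/5$ to $S_n$. Afterwards $\eta_n\le C/\sqrt{kT}$. Since $k\le T^{1/3}$, this gives (12).

Now choose $\beta^2=H/(2W)$, which is at most $1$ in both cases. When $t-t_0$ first exceeds $3$, it does so by at most $2$. It then advances by at most $\beta W=H/(2\beta)$. Since $H/\beta\ge4$, we conclude that

$$2\le t_n-t_0\le3+H/\beta\qquad(n_2\le n\le T).$$

At these iterations,

$$\|\nabla g(\theta_n)\|^2\ge\beta^2\ge c\,m\sqrt{k/T}.$$

Substituting $m$ and $k$ gives both stated bounds. The total failure probability is below $0.1$. ∎

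## F PROOF OF THEOREM 3.4

With bounded noise, (3) holds surely for the modified algorithm.

Consider two runs whose values of $(\alpha_0,S_0)$ differ by at most $\epsilon$. Put $e_n=\epsilon+\max_{i\le n}\|\theta_i-\theta'_i\|$. The number $\sqrt{S_n}$ is the Euclidean norm of $(\sqrt{S_0},\sqrt{\mu n},G_1,\dots,G_n)$, so

$$|\sqrt{S_n}-\sqrt{S_n'}|\le C\sqrt n\,e_n.$$

Subtracting the two updates and using $S_n'\ge\mu n$ gives

$$e_{n+1}\le e_n\big(1+C\|\delta_n\|+C/\sqrt n\big).$$

By (3) and Cauchy–Schwarz, $\ln(e_t/\epsilon)\lesssim\sqrt t$. Hence, for each $t\le T$, a deterministic grid with logarithmic size $\lesssim\sqrt t$ approximates every run up to time $t$ within $T^{-4}$.

Apply (11) to this grid. Passing from a grid run to the run it approximates changes the left side by $O(1)$. So (11) holds for all runs and all $J\subset[1,t]$, with $B\lesssim\sqrt t$. This is true simultaneously for all $t\le T$ with probability at least $1-T^{-5}$.

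On the interval $(t/2,t]$ we have $\eta_n\le C/\sqrt t$. Summation by parts on each dyadic interval therefore gives, for every $N\le T$,

$$-\sum_{n\le N}\eta_n\big(\langle\nabla g(\theta_n),G_n\rangle-\gamma_n^2/2\big)\lesssim1.$$

By (2) and (3), $\sum_{n\le T}\eta_n\gamma_n^2\lesssim1$. Thus $\Gamma\lesssim\sqrt{S_T}\le C\sqrt{T+\Gamma}$, which gives $\Gamma\lesssim\sqrt T$ for all runs. ∎
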